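# Kolmogorov's Cycle Condition and the Limits of Steep Killing in Multi-Population Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-population McKean–Vlasov contagion with Brownian noise, without drift or common noise. The main result identifies the nonnegative contagion matrices for which the absorbing-boundary equation has at most one continuous solution for all initial laws on the positive half-line. They are exactly the matrices that satisfy Kolmogorov's cycle condition, which includes every two-population system. For any other matrix we construct initial densities, Hölder continuous of any prescribed order below $1/2$, that admit a continuum of continuous solutions on a short time interval. None of these is the steep-killing limit. We also show that the system with $N$ banks per population and exponential killing slope $n$ converges to the least absorbing solution whenever $N\gg(n/\log n)^2$. For every irreducible matrix violating the cycle condition this threshold is sharp: for suitable bounded initial densities, with some mass below the boundary, the loss stays random when $N=O((n/\log n)^2)$.

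**Keywords.** McKean–Vlasov equations, default contagion, state-dependent killing, reversibility, non-uniqueness, propagation of chaos

**MSC codes.** 60H30, 60K35, 35R35, 91G40

## 1. Introduction

Default in a contagion model can occur on contact with a boundary, or at a rate that grows as a bank moves beyond it. The second convention gives a Lipschitz equation, which suits particle approximation and control. Zhang and Wang [17] develop it for several populations coupled by a nonnegative matrix $\Gamma$. Under empirical-process hypotheses they obtain a mean-square particle error of order $1/N$ at fixed killing slope. Under a package of boundary-regularity hypotheses they also state a steep-killing bridge: as the slope grows, the loss converges to the unique continuous fixed point of the absorbing model in a localized class.

We ask how far these two statements extend. Uniqueness can fail for the absorbing equation because a solution may jump when it need not. One might therefore hope that continuity alone identifies the fixed point, and that the large-population and steep-killing limits can be taken together freely. Neither is true in general. The obstruction we find is an imbalance between the two directions around a cycle of exposures, which requires at least three populations.

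We prove three results, for the model without drift or common noise.

1. If $\Gamma$ satisfies Kolmogorov's cycle condition, continuous solutions are unique for arbitrary initial laws on $(0,\infty)$. No density, moment or smallness assumption is needed.
2. Every other $\Gamma$ admits Hölder initial densities with a continuum of continuous solutions on a short interval, and steep killing selects none of them.
3. The joint limit is the least solution when $N\gg(n/\log n)^2$, uniformly over bounded interventions. For every irreducible $\Gamma$ violating the cycle condition, an example with initial mass below the boundary shows that this requirement cannot be weakened.

The nearest multi-population results are the following. Nadtochiy and Shkolnikov [15] prove existence on networks and do not address uniqueness. Feinstein and Søjmark [4] prove uniqueness under a smallness condition, and up to an explosion time for densities that decay at the boundary. Those conditions restrict the initial state. Our criterion is necessary and sufficient, and it involves only the matrix.

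Section 2 sets up the two models. Sections 3 and 4 state the results and explain the mechanisms. Section 5 contains the proofs, apart from one asymptotic expansion that is verified in Appendix A. Section 6 lists what remains open.

**Related literature.** The one-population equation is the probabilistic form of the supercooled Stefan problem [6]. Its uniqueness theory is developed in [3, 10, 14], and quantitative stability in [1]. Cuchiero, Rigger and Svaluto-Ferro [2] construct the least solution by monotone iteration. They also prove particle convergence to it after shifting the initial states by $N^{-\gamma}$, $\gamma<1/2$. Our sufficient condition adapts their idea, with the depth of the killing layer acting as the shift. Hambly and Jettkant [5] obtain subsequential absorbing limits of killed systems.

Our uniqueness proof uses the union of two barriers, as in Loynes's uniqueness theorem [12] for Root's embedding [16]. The link between such embeddings and Stefan problems is developed in [8], and related first-moment identities appear in [1, 6]. The counterexample uses a familiar fact from the theory of rapidly forced differential equations: small fast loops produce a drift proportional to their area [9]. The expansion in Appendix A is a boundary-layer refinement of the tangent approximation for first-passage times [11].

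## 2. Model

### 2.1 Absorbing-boundary model

Fix $K\ge1$, volatilities $\sigma_k>0$ and a $K\times K$ matrix $\Gamma\ge0$ with spectral radius $\rho(\Gamma)$. Let $Y^k_t=\xi^k+\sigma_kW^k_t$, where $\xi^k$ has distribution function $F_k$ and is independent of the Brownian motion $W^k$. Products of vectors and inequalities between them are componentwise, a dot denotes the scalar product, and $\mathbf 1=(1,\dots,1)$.

For a nondecreasing path $\ell:[0,T]\to[0,\infty)^K$, define
$$
\Phi(\ell)^k_t=\mathbb E\,F_k\Big(\sup_{s\le t}\{(\Gamma\ell_s)_k-\sigma_kW^k_s\}\Big). \tag{1}
$$
If $\ell$ is right-continuous, this is the probability that $Y^k-(\Gamma\ell)_k$ has entered $(-\infty,0]$ by time $t$. The map $\Phi$ preserves order.

A *solution* is a right-continuous fixed point of $\Phi$. A *continuous solution* is a continuous fixed point with $L_0=0$. Subsolutions satisfy $\ell\le\Phi(\ell)$, and supersolutions satisfy $\ell\ge\Phi(\ell)$. Lemma 1 provides a least solution $L^{\min}$.

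### 2.2 Steep-killing particle system

Each type has $N$ banks. They carry independent copies $Y_i^k$ of $Y^k$ and independent unit exponential variables $E_i^k$. Let $L^{k,N,n}_t$ be the fraction of type $k$ that has defaulted by time $t$, and put $X_i^k=Y_i^k-(\Gamma L^{N,n})_k$. A bank defaults at the first time $t$ at which
$$
\int_0^t\bar\lambda^k_s\,\lambda^{(n)}(X_i^k(s))\,ds\ge E_i^k,
\qquad \lambda^{(n)}(x)=e^{n\min(x^-,1)}-1 .
$$
The factor $\bar\lambda^k$ is any progressively measurable process with values in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. It may depend on $N$ and $n$, so it covers the bounded controls of [17].

This is the pure absorbing version of the steep intensity in [17]. The cap makes it bounded and Lipschitz and plays no other role. For $N=\infty$, $L^{\infty,n}$ denotes any solution of the same equations with fractions replaced by probabilities.

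## 3. Uniqueness of the absorbing fixed point

Kolmogorov's cycle condition is the requirement that
$$
\Gamma_{k_1k_2}\Gamma_{k_2k_3}\cdots\Gamma_{k_rk_1}
=\Gamma_{k_2k_1}\Gamma_{k_3k_2}\cdots\Gamma_{k_1k_r}
\quad\text{for all }r\text{ and all }k_1,\dots,k_r. \tag{C}
$$
It always holds for $K\le2$. For $K=3$ it reads $\Gamma_{12}\Gamma_{23}\Gamma_{31}=\Gamma_{21}\Gamma_{32}\Gamma_{13}$.

**Theorem 1 (Uniqueness under the cycle condition).** *Suppose that $\Gamma$ satisfies (C) and that $\xi^k>0$ almost surely for each $k$. Then, for every $T>0$, there is at most one continuous solution on $[0,T]$.*

The proof compares the laws of the stopped Brownian motions at equal loss levels, which different types reach at different times. Jensen's inequality orders these laws type by type. Condition (C) and Young's inequality give the opposite order for a weighted sum over the types.

**Theorem 2 (A continuum of continuous solutions).** *Suppose that $\Gamma$ violates (C), and let $0<\alpha<1/2$. There are $T>0$ and compactly supported probability densities $p_1,\dots,p_K$ on $[0,\infty)$ with the following properties.*

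1. *Each $p_k$ is $\alpha$-Hölder on $[0,\infty)$ and smooth on $(0,\infty)$.*
2. *For these initial densities there are pairwise distinct continuous solutions $L^c$, $c\in[0,1)$, on $[0,T]$.*
3. *No $L^c$ agrees with $L^{\min}$ on any interval $[0,\varepsilon]$, $\varepsilon>0$.*

*If $\Gamma$ is irreducible and $\eta>0$, one can also arrange that $\rho(\Gamma)\max_k\|p_k\|_\infty\le1+\eta$.*

The last bound cannot be lowered below one. If $\rho(\Gamma)\max_k\|p_k\|_\infty<1$, then (1) is a contraction in the supremum norm weighted by the Perron vector of $\Gamma$. This is the weak-feedback argument of [10].

The construction starts from critical densities, so that the boundaries move much faster than $\sqrt t$. All the solutions follow almost the same curve in loss space, parametrized by $u$. They differ in the time at which they reach each point.

Let $f(u)$ be the vector of densities that the boundaries meet, and let $v$ and $q$ be the Perron vectors of $\Gamma\operatorname{diag}f$ and $\Gamma^{\mathsf T}\operatorname{diag}f$. To leading order, the delay $h(u)$ between two solutions obeys
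$$
\sum_k\sigma_k^2\,\frac{q_k}{v_k}\,(hf_k)'=0. \tag{2}
$$
If $\pi_k\Gamma_{kj}=\pi_j\Gamma_{jk}$, then $q/v$ is proportional to $\pi$, and $h\sum_k\pi_k\sigma_k^2f_k$ is conserved. Otherwise, a small loop of $f$ changes $\log h$ by a multiple of its area. A Hölder path of order below $1/2$ can enclose infinite area near $u=0$, and a delay can then grow from zero.

**Remark 1.** Uniqueness in [17, Appendix B] is deduced from a Volterra inequality for the absorbing map, with kernel $1+(t-s)^{-1/2}$. No such inequality holds on a class that contains two of the $L^c$, since it would force them to coincide. We do not claim that the example meets every hypothesis of the regularity package in [17]. It shows that nondegenerate noise, Hölder densities and continuity of the loss cannot replace that package.

## 4. Steep-killing limit and the particle threshold

Put $\delta_n=(\log n)/n$. This is the order of the depth to which a bank penetrates before it is killed.

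**Theorem 3 (Sharp threshold for the joint limit).** *Let $n\to\infty$ and $N\to\infty$ along a sequence.*

*(a) Let $\Gamma\ge0$ and the initial laws on $\mathbb R$ be arbitrary. If $N\delta_n^2\to\infty$, with $N=\infty$ allowed, then $L_t^{N,n}\to L_t^{\min}$ in probability at every continuity point $t>0$ of $L^{\min}$.*

*(b) Let $\Gamma$ be irreducible and violate (C). There are $T>0$ and bounded, compactly supported initial densities, each with half of its mass below zero, such that along every sequence with $N\delta_n^2$ bounded,*
$$
\liminf\operatorname{Var}\big(L_t^{k,N,n}\big)>0\qquad\text{for all }k\text{ and all }t\in(0,T].
$$

In (a), the killing layer is wider than the sampling error $N^{-1/2}$ and absorbs it. In (b), the sampling error exceeds the layer with positive probability, and it can then push the system towards either of two separated loss paths.

By (a) with $N=\infty$, the steep-killing mean-field losses converge to none of the solutions in Theorem 2. By (b), a bound $\mathbb E|L_t^{k,N,n}-L_t^{k,\infty,n}|^2\le C(n)/N$ of the form in [17, Theorem 2] requires $C(n)\ge c\,(n/\log n)^2$ for these data, even at a single time $t\in(0,T]$.

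## 5. Proofs of the main analytical results

Constants $c,C>0$ in estimates may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

### 5.1 The least solution and uniqueness

**Lemma 1.** *There is a solution $L^{\min}$ on $[0,\infty)$ such that $L^{\min}\le\ell$ on $[0,T)$ for every right-continuous supersolution $\ell$ on $[0,T]$.*

*Proof.* Set $\ell^0=0$ and
$$
(\ell^{j+1}_t)_k=\mathbb P\big(Y_s^k<(\Gamma\ell_s^j)_k\text{ for some }s<t\big). \tag{3}
$$
These paths increase to a limit $\ell^*$, and by induction they lie below every supersolution. The limit satisfies $(\ell^*_t)_k=\mathbb P(\tau^*_k<t)$, where $\tau_k^*=\inf\{s:Y^k_s<(\Gamma\ell^*_s)_k\}$.

Put $L^{\min}_t=\ell^*_{t+}$ and $\tau_k=\inf\{s:Y^k_s\le(\Gamma L_s^{\min})_k\}$, so that $\tau_k\le\tau_k^*$. By the strong Markov property, $Y^k$ falls below $Y^k_{\tau_k}$ immediately after $\tau_k$. Since $\ell_s^*\ge L^{\min}_{\tau_k}$ for $s>\tau_k$, we get $\tau_k=\tau_k^*$ almost surely. Thus $L^{\min}$ is a solution. ∎

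*Proof of Theorem 1.* Let $L$ and $\tilde L$ be continuous solutions. Their components are strictly increasing, because Wiener measure charges every nonempty open set of paths.

Order the communicating classes of $\Gamma$ so that each is exposed only to itself and to earlier classes. By induction, assume that $L=\tilde L$ on the classes preceding a class $I$. Kolmogorov's criterion [7, Section 1.5] states that an irreducible nonnegative matrix satisfying (C) is symmetrizable. Hence there are $\pi_k>0$ such that $A_{kj}=\pi_k\Gamma_{kj}$ is symmetric on $I$. From now on all indices lie in $I$.

Put $\hat L=L\vee\tilde L$ and
$$
\Lambda^k=\psi^k+\sum_j\Gamma_{kj}L^j,\qquad
\hat\Lambda^k=\psi^k+\sum_j\Gamma_{kj}\hat L^j,
$$
where $\psi^k$ is the continuous nondecreasing contribution of the earlier classes. Let $\tau_k\ge\hat\tau_k$ be the first times at which $Y^k$ meets $\Lambda^k$ and $\hat\Lambda^k$. The boundary $\hat\Lambda^k$ lies above those of both solutions, so $\mathbb P(\hat\tau_k\le s)\ge\hat L^k_s$.

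Let $t_0$ be the last time up to which $L$ and $\tilde L$ agree on $I$, and suppose $t_0<T$. Choose $t\in(t_0,T)$ such that $\ell_k:=\hat L^k_t\le L_T^k\wedge\tilde L_T^k$ for all $k$. Define $t_k\in[t,T]$ by $L^k_{t_k}=\ell_k$, and set
$$
x_k=\Lambda^k_{t_k},\qquad
D_k=\mathbb E(x_k-Y^k_{\tau_k\wedge T})^+-\mathbb E(x_k-Y^k_{\hat\tau_k\wedge T})^+ .
$$
Optional sampling gives $D_k\ge0$.

*Step 1: every $D_k$ vanishes.* The first expectation equals $\int_0^{t_k}(x_k-\Lambda^k)\,dL^k$. The second is at least $\int_0^t(x_k-\hat\Lambda^k)\,d\hat L^k$, because $(x_k-\hat\Lambda_s^k)^+1_{\{s\le t\}}$ is nonnegative and nonincreasing in $s$. Both integrators have mass $\ell_k$, so
$$
D_k\le\int_0^t\hat\Lambda^k\,d\hat L^k-\int_0^{t_k}\Lambda^k\,dL^k .
$$
The contribution of $\psi^k$ to the right side is nonpositive, since $\psi^k$ is nondecreasing and $\hat L^k\ge L^k$. By symmetry of $A$,
$$
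\sum_{k,j}A_{kj}\int_0^t\hat L^j\,d\hat L^k=\frac12\sum_{k,j}A_{kj}\ell_k\ell_j .
$$
On the other hand, if $t_j\le t_k$, then
$$
\int_0^{t_k}L^j\,dL^k+\int_0^{t_j}L^k\,dL^j
=\ell_jL^k_{t_j}+\int_{t_j}^{t_k}L^j\,dL^k\ge\ell_j\ell_k .
$$
Therefore $\sum_k\pi_kD_k\le0$, and each $D_k$ is zero.

*Step 2: the boundaries agree.* Suppose that $\hat\Lambda^k_s>\Lambda^k_s$ for some $s\in(0,t)$. Then row $k$ of $\Gamma$ is nonzero, so $\Lambda^k$ is strictly increasing and $\Lambda^k_s<x_k$.

Let $\eta=(\hat\tau_k\vee s)\wedge\tau_k\wedge T$. Optional sampling and the identity $(x-y)^+=x-y+(y-x)^+$ give
$$
D_k\ge\mathbb E(x_k-Y^k_{\tau_k\wedge T})^+-\mathbb E(x_k-Y^k_\eta)^+
\ge\mathbb E\big[(Y^k_{\tau_k\wedge T}-x_k)^+;\,Y^k_\eta\le x_k\big].
$$
With positive probability, $Y^k>\Lambda^k$ on $[0,T]$, $Y^k_s<\hat\Lambda^k_s\wedge x_k$ and $Y_T^k>x_k$. On this event $\eta=s$. Hence $D_k>0$, contrary to Step 1.

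So $\Lambda=\hat\Lambda$ on $[0,t]$. The same argument applies to $\tilde L$. The two solutions then have the same boundaries on $[0,t]$, hence the same losses, which contradicts the choice of $t_0$. ∎

### 5.2 Construction of subsolutions and supersolutions

In this subsection $\Gamma$ is irreducible and violates (C). Fix an integer $\nu\ge1$ and put $m=2\nu+1$. Let $\mathcal S^\gamma$ be the class of smooth functions $a$ on some interval $(0,u_0)$ such that
$$
a^{(j)}(u)=O\big(u^{m(\gamma-j)}\big)\quad\text{as }u\downarrow0,\text{ for every }j\ge0 .
$$
Call $\chi$ a *coordinate* if $\chi(0+)=0$, $\chi'\in\mathcal S^0$ and $\inf\chi'>0$. The product rule, the chain rule and the integral form of the mean value theorem give the following rules.

- Indices add under multiplication, and differentiation lowers the index by one.
- A smooth function of elements of $\mathcal S^0$ that stay in a compact part of its domain belongs to $\mathcal S^0$.
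- The inverse of a coordinate is a coordinate, and composition with a coordinate preserves $\mathcal S^\gamma$.
- If $a\in\mathcal S^\gamma$ and two coordinates satisfy $\chi-\tilde\chi\in\mathcal S^\beta$, then $a\circ\chi-a\circ\tilde\chi\in\mathcal S^{\gamma+\beta-1}$.

For $0<\gamma\le1$, every $a\in\mathcal S^\gamma$ is $\gamma$-Hölder near zero. To compare $a(u)$ and $a(u')$ for $u<u'$, use the bound on $a$ if $u'-u\ge (u')^m/2$, and the bound on $a'$ otherwise.

**Lemma 2 (A delay that grows from zero).** *There are vector functions $f,v,q\in\mathcal S^0$, bounded below by a positive constant, and a scalar function $h\in\mathcal S^9$, such that (2) holds and*
$$
\Gamma(fv)=v,\quad \Gamma^{\mathsf T}(fq)=q,\quad q\cdot\mathbf 1=1,\quad
f-\rho(\Gamma)^{-1}\mathbf 1\in\mathcal S^{\nu/m},\quad h\asymp u^{9m}.
$$

*Proof.* For $\zeta\in\mathbb R^K$, the Perron–Frobenius theorem gives $\rho(\zeta)>0$ and positive probability vectors $v(\zeta),q(\zeta)$, all smooth in $\zeta$, with
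$$
\Gamma(e^\zeta v)=\rho v,\qquad \Gamma^{\mathsf T}(e^\zeta q)=\rho q .
$$
Let $w(\zeta)$ be the probability vector proportional to $(\sigma_k^2e^{\zeta_k}q_k/v_k)_k$, and let $J$ be its Jacobian matrix at $\zeta=0$.

*Step 1: $J$ is not symmetric.* At $\zeta=0$, define the irreducible stochastic matrices
$$
Q_{kj}=\frac{\Gamma_{kj}v_j}{\rho v_k},\qquad Q^*_{kj}=\frac{\Gamma_{jk}q_j}{\rho q_k}.
$$
They are adjoint in $L^2(\mu)$, where $\mu$ is the probability vector proportional to $qv$. On the quotient $V=\mathbb R^K/\mathbb R\mathbf 1$, the operators $I-Q$ and $I-Q^*$ are invertible. The covariances $\operatorname{Cov}_\mu$ and $\operatorname{Cov}_{w(0)}$ are both inner products on $V$.

Differentiating the first eigenvalue equation in a direction $a$ gives
$$
(\partial_a\log\rho)\mathbf 1+\partial_a\log v=Q(a+\partial_a\log v).
$$
Hence $\partial_a\log v=(I-Q)^{-1}a-a$ in $V$. The same holds for $q$ with $Q^*$ in place of $Q$. Since $\sum_kw_k\,\partial_a\log w_k=0$, it follows that
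$$
b\cdot Ja=\operatorname{Cov}_{w(0)}(b,\,a+Ra),\qquad R=(I-Q^*)^{-1}-(I-Q)^{-1}.
$$

Suppose that $J$ is symmetric. Then $R$ is self-adjoint for $\operatorname{Cov}_{w(0)}$, so it is diagonalizable with real eigenvalues. It is also skew-adjoint for $\operatorname{Cov}_\mu$, so its eigenvalues are purely imaginary. Thus $R=0$, and $Q=Q^*$ on $V$. Both matrices preserve $\mu$-means, so $Q=Q^*$ on $\mathbb R^K$. This says that $(q_k/v_k)\Gamma_{kj}$ is symmetric, which implies (C), a contradiction.

*Step 2: a spiral of infinite area.* By Step 1 we can choose $a,b\in\mathbb R^K$ with $\nu\,b\cdot(J-J^{\mathsf T})a=9m$. Put
$$
\zeta(u)=u^\nu\big(a\cos u^{-2\nu}+b\sin u^{-2\nu}\big)\in\mathcal S^{\nu/m}.
$$
Taylor expansion of $w$ gives
$$
w(\zeta)\cdot\zeta'
=\big(w(0)\cdot\zeta+\tfrac12\zeta\cdot J\zeta\big)'
+\tfrac12\zeta'\cdot(J-J^{\mathsf T})\zeta+O(|\zeta|^2|\zeta'|).
$$
The first term has a bounded primitive, the second equals $-9m/u$, and the third is $O(u^{\nu-1})$. A positive solution of $H'=-(w(\zeta)\cdot\zeta')H$ therefore satisfies $H\asymp u^{9m}$. As $H'/H\in\mathcal S^{-1}$, we also have $H\in\mathcal S^9$.

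Take $f=e^\zeta/\rho(\zeta)$, $v=v(\zeta)$, $q=q(\zeta)$ and $h=H\rho(\zeta)$. Then $hf=He^\zeta$, and (2) reduces to the equation for $H$. ∎

The next lemma computes the loss caused by a fast boundary, which reaches level $x$ at time $s(x)$. Write
$$
\mathcal D_1(s,F)=\tfrac12(sF')',\qquad
\mathcal D_2(s,F)=\tfrac18s^2F^{(4)}+\tfrac14ss'F'''-\tfrac14(s')^2F''-\tfrac12s's''F' .
$$

**Lemma 3 (Fast-boundary expansion).** *Let $F:\mathbb R\to[0,1]$ be measurable, with $F(0+)=0$ and $F'\in\mathcal S^0$. Let $s(0)=s(0+)=0$, $s'\in\mathcal S^{6-1/m}$ and $s'(x)\asymp x^{6m-1}$, and let $\Lambda$ be the inverse function of $s$. Then, as $x\downarrow0$,*
$$
\mathbb E\,F\Big(\sup_{r\le s(x)}\{\Lambda_r-W_r\}\Big)
=\big(F+\mathcal D_1(s,F)+\mathcal D_2(s,F)\big)(x)+O(x^{12m}).
$$
*The error is uniform when the bounds in the hypotheses are uniform.*

The proof is in Appendix A. Note that if $s\in\mathcal S^6$ and $G'\in\mathcal S^\gamma$, then $\mathcal D_1(s,G)\in\mathcal S^{\gamma+5}$ and $\mathcal D_2(s,G)\in\mathcal S^{\gamma+9}$.

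**Proposition 1 (Disjoint corridors).** *There are germs $F_k$ at $0+$, with $F_k(0+)=0$ and $F_k'-1/\rho(\Gamma)\in\mathcal S^{\nu/m}$, that have the following property. Extend them to nondecreasing functions $\mathbb R\to[0,1]$, and define $\Phi$ by (1). Then there are $T>0$ and continuous paths $\underline S^c,\overline S^c$, $c\in[0,1]$, starting at zero and smooth on $(0,T]$, such that, with $u=t^{1/(6m)}$:*

1. *$\Phi(\underline S^c)_t-\underline S_t^c\asymp u^{12m-1}$ and $\overline S_t^c-\Phi(\overline S^c)_t\asymp u^{12m-1}$;*
2. *both paths have time derivative $\asymp u^{1-6m}$, and $\overline S_t^c-\underline S_t^c\asymp u^{6m+1}$;*
3. *if $c<c'$, then $\overline S_t^{c'}<\underline S_t^c$ for all sufficiently small $t>0$.*

*These statements hold in every component. The first two are uniform in $c\in[0,1]$ and $t\in(0,T]$.*

*Proof. Step 1: the initial laws.* Take $f,v,q,h$ from Lemma 2, and set
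$$
g(u)=\int_0^ufv,\qquad y(u)=\Gamma g(u)=\int_0^uv .
$$
Each $y_k$ is a coordinate. Define $F_k^0$ and $s_k^0$ by
$$
F_k^0(y_k(u))=g_k(u),\qquad s_k^0(y_k(u))=\sigma_k^2u^{6m}.
$$
Then $(F_k^0)'\circ y_k=f_k$. Let $\mathcal P_k$ be the linear operator $\mathcal D_1(s_k^0,\cdot)+\mathcal D_2(s_k^0,\cdot)$, and put
$$
F_k=F_k^0-\mathcal P_kF_k^0+\mathcal P_k^2F_k^0 .
$$
For $j=1,2,3$, the function $\mathcal P_k^jF^0_k$ lies in $\mathcal S^{4j+1}$. Hence
$$
F_k'-(F_k^0)'\in\mathcal S^4,\qquad F_k+\mathcal P_kF_k-F_k^0\in\mathcal S^{13}. \tag{4}
$$
In particular, $F_k$ has the stated form.

*Step 2: the trial paths.* For $\varphi(u)=c\pm u^{3m}$, put
$$
e=h\varphi\in\mathcal S^9,\qquad t(u)=u^{6m}+e(u),\qquad
b_k=\frac{\sigma_k^2(ef_k)'}{2v_k}\in\mathcal S^8 .
$$
Equation (2) gives
$$
q\cdot b=\frac{h\varphi'}2\sum_k\frac{\sigma_k^2q_kf_k}{v_k},
\qquad\text{so that}\qquad \pm\, q\cdot b\asymp u^{12m-1}. \tag{5}
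$$

The matrix $I-(\operatorname{diag}f)\Gamma$ has kernel $\mathbb Rfv$ and range $q^\perp$. It therefore maps $\mathbf 1^\perp$ bijectively onto $q^\perp$, with an inverse that is smooth in $\zeta$. Let $d\in\mathcal S^8$ solve
$$
d-f\,\Gamma d=b-(q\cdot b)\mathbf 1,\qquad d\cdot\mathbf 1=0, \tag{6}
$$
and define a path $S$ by $S_{t(u)}=g(u)+d(u)$. Denote it by $\underline S^c$ for the plus sign and by $\overline S^c$ for the minus sign.

For small $u$ we have $t(u)\sim u^{6m}$, $t'(u)\asymp u^{6m-1}$ and $(g+d)'\asymp1$. Thus $S$ is well defined, and $\dot S_{t(u)}\asymp u^{1-6m}$.

*Step 3: the residual.* The function $\chi_k=y_k+(\Gamma d)_k$ is a coordinate. Put $s_k=\sigma_k^2\,t\circ\chi_k^{-1}$. By Brownian scaling and Lemma 3,
$$
\Phi(S)^k_{t(u)}=\big(F_k+\mathcal D_1(s_k,F_k)+\mathcal D_2(s_k,F_k)\big)(\chi_k(u))+O(u^{12m}).
$$
The composition rules and (4) give
$$
(s_k-s_k^0)\circ\chi_k-\sigma_k^2e\in\mathcal S^{13},\qquad
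F_k'\circ\chi_k-f_k\in\mathcal S^4,\qquad \chi_k'-v_k\in\mathcal S^7 .
$$
In particular $s_k-s_k^0\in\mathcal S^9$, so replacing $s_k$ by $s_k^0$ in $\mathcal D_2$ changes it by an element of $\mathcal S^{9+6-3}=\mathcal S^{12}$. For $\mathcal D_1$, the change is
$$
\mathcal D_1(s_k-s_k^0,F_k)\circ\chi_k
=\frac1{2\chi_k'}\Big[\big((s_k-s_k^0)F_k'\big)\circ\chi_k\Big]'
=b_k+O(u^{12m}).
$$
Finally, Taylor's formula gives $F_k^0\circ\chi_k=g_k+f_k(\Gamma d)_k+O(u^{15m})$. Combining these facts with (4) and (6),
$$
\Phi(S)^k_{t(u)}-S^k_{t(u)}=f_k(\Gamma d)_k-d_k+b_k+O(u^{12m})=q\cdot b+O(u^{12m}).
$$
Statement 1 now follows from (5).

*Step 4: ordering.* Let $S$ and $\tilde S$ correspond to $\varphi$ and $\tilde\varphi$. We need the two cases $\tilde\varphi-\varphi=2u^{3m}$ and $\tilde\varphi-\varphi=c'-c-2u^{3m}$ with $c<c'$. Write
$$
S_{\tilde t(u)}-\tilde S_{\tilde t(u)}=\big(S_{\tilde t(u)}-S_{t(u)}\big)+(d-\tilde d)(u).
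$$
Since $\tilde t-t=h(\tilde\varphi-\varphi)$, the first term is $\asymp u^{3m+1}(\tilde\varphi-\varphi)$ for small $u$. Since $d$ is linear in $\varphi$, the second is $O(u^{8m}|\tilde\varphi-\varphi|+u^{9m}|\tilde\varphi'-\varphi'|)$, which is of smaller order in both cases. This proves statements 2 and 3. ∎

### 5.3 The continuum of solutions

*Proof of Theorem 2.* Choose $\nu$ with $\nu/(2\nu+1)\ge\alpha$.

Suppose first that $\Gamma$ is irreducible. Restrict the germs $F_k'$ of Proposition 1 to a short interval and extend them to compactly supported probability densities $p_k$ that are smooth on $(0,\infty)$. They are $\alpha$-Hölder on $[0,\infty)$. Since $p_k(0)=1/\rho(\Gamma)$, they can be kept below $(1+\eta)/\rho(\Gamma)$.

In general, a cycle violating (C) lies within one communicating class $I$. Apply the construction to the block $\Gamma_{II}$. Give each remaining type a smooth density supported in $[1,2]$, and take $0$ and $t^3$ as its components of $\underline S^c$ and $\overline S^c$. For these types, $\Phi(\overline S^c)^k_t$ is exponentially small in $1/t$. For types in $I$, the added components increase $\Phi$ by $O(t^3)=O(u^{18m})$, which is below the margin $u^{12m-1}$. So the extended paths are still a subsolution and a supersolution for small $T$.

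*Existence.* The iterates $\Phi^j(\underline S^c)$ increase to a nondecreasing path $L=L^c$ with $\underline S^c\le L\le\overline S^c$. Suprema commute with increasing limits and $F_k$ is continuous, so $L=\Phi(L)$. The two bounds show that $L$ is continuous at zero, with $L_0=0$.

*Continuity.* Fix $t\in(0,T)$, and put $u=t^{1/(6m)}$ and $\Delta=L_{t+}-L_{t-}$. For a given type $k$, write $\Lambda=(\Gamma L)_k$ and $M_t=\sup_{s\le t}(\Lambda_s-\sigma_kW_s)$. Then
$$
M_{t-}\ge\Lambda_{t-}-\sigma_kW_t,\qquad M_{t+}=M_{t-}\vee(\Lambda_{t+}-\sigma_kW_t).
$$
Since $L^k_{t\pm}=\mathbb EF_k(M_{t\pm})$, we obtain
$$
\Delta_k\le\|p_k\|_\infty\,(\Gamma\Delta)_k\,\mathbb P(M_{t+}>M_{t-}).
$$
On the event $M_{t+}>M_{t-}$, statement 2 of Proposition 1 gives, for all $0<r\le u^{12m}$,
$$
\sigma_k(W_t-W_{t-r})<\Lambda_{t+}-\Lambda_{t-r}
\le\big(\Gamma(\overline S^c_t-\underline S^c_{t-r})\big)_k\le Cu^{6m+1}.
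$$
By the reflection principle this event has probability at most $Cu$. Hence $\max_k\Delta_k\le Cu\max_k\Delta_k$, with $C$ independent of $c$. After decreasing $T$, every $L^c$ is continuous on $[0,T]$.

*Separation.* Let $c<c'\le1$. In the components of $I$ and for small $t>0$, statement 3 and Lemma 1 give
$$
L_t^{\min}\le L_t^{c'}\le\overline S_t^{c'}<\underline S_t^c\le L_t^c .
$$
This proves the remaining assertions. ∎

### 5.4 The joint limit

For a right-continuous loss path $\ell$, let $\Phi^N(\ell)^k_t$ be the fraction of type-$k$ banks for which $Y_i^k-(\Gamma\ell)_k$ has entered $(-\infty,0]$ by time $t$. For deterministic $\ell$, this is the empirical distribution function of $N$ independent hitting times with distribution function $\Phi(\ell)^k$.

*Proof of Theorem 3(a).* When $N=\infty$, read fractions as probabilities throughout.

*Upper bound.* Let $\varepsilon=\delta_n/(2+2\max_k(\Gamma\mathbf 1)_k)$. For a bank of type $k$, put $Z=Y_i^k-(\Gamma L^{\min})_k$, and let $\tau$ be the time at which $Z$ enters $(-\infty,0]$. Call the bank *early* if
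$$
\lambda_+\sqrt n\int_0^\tau1_{\{Z_s\le\delta_n\}}\,ds\ge E_i^k .
$$
As long as $L^{N,n}\le L^{\min}+\varepsilon\mathbf 1$, we have $X_i^k\ge Z-\delta_n/2$. Since $e^{n\delta_n/2}=\sqrt n$, only an early bank can then default before its time $\tau$.

From any stopping time at which $Z\le\delta_n$, the process reaches $(-\infty,0]$ within time $\delta_n^2$ with conditional probability at least $\mathbb P(\sigma_kW_1\le-1)$, because $L^{\min}$ is nondecreasing. The occupation time above therefore has mean $O(\delta_n^2)$. A bank is thus early with probability $O(\sqrt n\,\delta_n^2)=o(\varepsilon)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] bounds the probability that an empirical distribution function deviates anywhere by more than $r$ by $2e^{-2Nr^2}$. Combine it with Markov's inequality and $N\varepsilon^2\to\infty$. With probability tending to one, $\Phi^N(L^{\min})\le L^{\min}+\frac\varepsilon4\mathbf 1$ at all times, and at most a fraction $\varepsilon/4$ of each type is early.

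On this event, let $t^*$ be the infimum of the times at which $L^{N,n}\le L^{\min}+\varepsilon\mathbf 1$ fails. If $t^*<\infty$, then $L_{t^*}^{N,n}\le L_{t^*}^{\min}+\frac\varepsilon2\mathbf 1$. As $L^{N,n}$ is right-continuous and $L^{\min}$ is nondecreasing, the inequality persists beyond $t^*$. Hence it never fails.

*Lower bound.* We show by induction that the iterates in (3) satisfy $(\ell_t^j-L_t^{N,n})^+\to0$ in probability for every $t$. This is trivial for $j=0$.

The event in (3) is almost surely the union, over rational $s>0$ and $\eta\in(0,1)$ with $s+\eta<t$, of the events
$$
\big\{Y^k_r<(\Gamma\ell_s^j)_k-2\eta\text{ for all }r\in[s,s+\eta]\big\}\cap\{E^k\le1/\eta\},
$$
where $E^k$ is the bank's exponential variable. Fix a finite subunion. By the induction hypothesis, with probability tending to one, every bank in this subunion has defaulted by time $t$, since $\lambda_-\eta(e^{n\eta}-1)\ge1/\eta$ for large $n$. Apply the law of large numbers and enlarge the subunion to complete the induction.

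Finally, $\lim_j\ell^j_t\ge L^{\min}_{t-}$ for $t>0$. Together with the upper bound, this proves (a). ∎

*Proof of Theorem 3(b). Step 1: the initial laws.* Take the distribution functions $F_k$ from the irreducible case of Theorem 2, and put $G_k=\min(F_k,\frac12)$. Let $\Phi_G$ be the map (1) with $G_k$ in place of $F_k$. Proposition 1 applies to $\Phi_G$, since the germs are unchanged.

Give $\xi^k$ mass $\frac12$ spread uniformly on $[-2,-1]$. Let its remaining mass have distribution function $G_k(x-\frac12(\Gamma\mathbf 1)_k)$. For these initial laws,
$$
\Phi(\tfrac12\mathbf 1+\ell)=\tfrac12\mathbf 1+\Phi_G(\ell).
$$
So $\ell^{\rm hi}=\frac12\mathbf 1+\underline S^0$ is a subsolution, and $\ell^{\rm lo}=\frac12\mathbf 1+\overline S^1$ is a supersolution. Choose $T$ so small that $\ell^{\rm lo}<\ell^{\rm hi}$ on $(0,T]$, and that both images under $\Phi$ have components in $[\frac12,\frac34]$.

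*Step 2: two events of positive probability.* Choose $a\ge1$ with $a\min_k(\Gamma\mathbf 1)_k\ge6m+2$, and define
$$
\begin{aligned}
H^{\rm hi}&=\{\Phi^N(\ell^{\rm hi})\ge\ell^{\rm hi}+2a\delta_n\mathbf 1\text{ on }[0,T]\},\\
H^{\rm lo}&=\{\Phi^N(\ell^{\rm lo})\le\ell^{\rm lo}-\delta_n\mathbf 1\text{ on }[0,T]\}.
\end{aligned}
$$
By Donsker's theorem, the uniform empirical process converges to a Brownian bridge. With positive probability the bridge stays above any given constant on $[\frac12,\frac34]$, and the same holds for staying below. The types are independent and $\sqrt N\delta_n$ is bounded. Hence the probabilities of both events have a positive lower limit.

*Step 3: the low branch.* As long as $L^{N,n}\le\ell^{\rm lo}$, no bank defaults before its hitting time for $\ell^{\rm lo}$. The first-failure argument from (a) gives $L^{N,n}\le\ell^{\rm lo}$ on $[0,T]$ on the event $H^{\rm lo}$.

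*Step 4: the high branch.* Put $\theta=n^{-6m}$. By Proposition 1, $\ell^{\rm hi}$ is Hölder of order $1/(6m)$. For large $n$, its increments over intervals of length $3\theta$ are therefore at most $\delta_n$.

Let $\tau$ denote a bank's hitting time for $\ell^{\rm hi}$. Since $N=O(n^2)$, a union bound shows that, with probability tending to one, every bank with $\tau\le T$ satisfies
$$
E_i^k\le\sqrt n,\qquad \sup_{r\le2\theta}\big(Y^k_i(\tau+r)-Y^k_i(\tau)\big)\le\delta_n .
$$
On the intersection of this event with $H^{\rm hi}$, we claim that for large $n$
$$
L^{N,n}_t\ge\ell^{\rm hi}_t+a\delta_n\mathbf 1,\qquad \theta\le t\le T. \tag{7}
$$

Almost surely, the banks with $\tau=0$ are those that start in $[-2,-1]$. They stay below $-\frac12$ on $[0,\theta]$ and default by time $\theta$. This gives (7) on $[\theta,2\theta]$.

Suppose that (7) holds on $[\theta,j\theta]$, where $j\ge2$. A bank with $\tau\le(j-2)\theta$ then has $X_i^k\le-(6m+1)\delta_n$ throughout $[\tau+\theta,\tau+2\theta]$. Its hazard over this interval is at least $\lambda_-\theta(n^{6m+1}-1)\ge\sqrt n$, so it has defaulted by time $j\theta$. For $j\theta\le t\le(j+1)\theta\wedge T$, it follows that
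$$
L_t^{N,n}\ge\Phi^N(\ell^{\rm hi})_{(j-2)\theta}
\ge\ell^{\rm hi}_{(j-2)\theta}+2a\delta_n\mathbf 1\ge\ell_t^{\rm hi}+a\delta_n\mathbf 1 .
$$
This proves (7).

For fixed $t\in(0,T]$, each of the events $L_t^{N,n}\le\ell_t^{\rm lo}$ and $L_t^{N,n}\ge\ell_t^{\rm hi}$ thus has probability bounded away from zero for large $n$. Since $\ell_t^{\rm lo}<\ell_t^{\rm hi}$, the variance bound follows. ∎

**Remark 2.** For the same data, propagation of chaos also fails for the absorbing particle system, whose loss $L^N$ is the least fixed point of $\Phi^N$. Take $n=N$ above. On $H^{\rm lo}$, the path $\ell^{\rm lo}$ is a supersolution for $\Phi^N$, so $L^N\le\ell^{\rm lo}$. A bank must reach the boundary before it can be killed, so induction over the default times gives $L^N\ge L^{N,n}$. Hence (7) holds for $L^N$ as well.

## 6. Discussion and conclusion

In the Brownian model without drift or common noise, continuity identifies the absorbing fixed point for all initial laws on $(0,\infty)$ exactly when $\Gamma$ satisfies the cycle condition. The two-population case is therefore exceptional: for $K\ge3$, the condition fails for almost every matrix. Steep killing always selects the least solution. A finite system is guaranteed to follow that selection when $N\gg(n/\log n)^2$, and no smaller order suffices in general.

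Three questions are not settled here.

- Theorem 1 compares continuous solutions only. It does not assert that $L^{\min}$ is continuous, and we do not determine the optimal particle threshold under (C).
- The spiral in Lemma 2 needs infinite area, which a Hölder path of order above $1/2$ cannot enclose. This suggests that $1/2$ is the critical exponent for short-time uniqueness, but we prove only the negative side.
- We do not know whether common noise restores uniqueness when (C) fails.

## Appendix A. Technical verification of the fast-boundary expansion

We prove Lemma 3. Fix a small $x$, and put $t=s(x)\asymp x^{6m}$ and $\varepsilon=x^{6m-1}$. The hypotheses give $\Lambda_{t/2}\asymp x$ and
$$
x-\Lambda_{t-r}\ge\frac r{C_0\varepsilon},\qquad 0\le r\le t,
$$
for a constant $C_0$. In particular $x-\Lambda_{t/2}\ge cx$. Call a quantity *negligible* if it is $O(x^p)$ for every $p$.

**Step 1: time reversal.** Let $\beta_r=W_{t-r}-W_t$, which is a Brownian motion on $[0,t]$. Define
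$$
\kappa_r=\sup_{r'\le r}(\Lambda_{t-r'}-x-\beta_{r'}),\qquad
Z_r=x+\beta_r+\kappa_r,\qquad y_r=Z_r-\Lambda_{t-r}.
$$
Then $Z_t=\sup_{r\le t}(\Lambda_r-W_r)$, so we must estimate $\mathbb EF(Z_t)$. The process $\kappa$ is continuous and increases only when $y_r=0$. Moreover,
$$
y_r\ge\Big(\beta_r+\frac r{C_0\varepsilon}\Big)^+,\qquad
\kappa_t\le\sup_{r\le t}\Big(-\beta_r-\frac r{C_0\varepsilon}\Big).
$$
Consequently, for each fixed $c>0$,
$$
\mathbb E\kappa_t\le C\varepsilon,\qquad
\mathbb E\int_0^te^{-cy_r/\varepsilon}\,dr\le C\varepsilon^2. \tag{8}
$$
For the second bound we may assume $c\le1/C_0$. The Gaussian moment formula then gives $\mathbb Ee^{-cy_r/\varepsilon}\le e^{-c^2r/(2\varepsilon^2)}$.

Since $\sqrt t\asymp x^{3m}$, the supremum of $|\beta|$ is below any fixed multiple of $x$ outside an event of negligible probability. Off such an event, $Z$ stays in $[\Lambda_{t/2},2x]$, $y_{t/2}\ge cx$, and $\kappa$ is constant on $[t/2,t]$.

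At negligible cost we may therefore multiply $F$ by a smooth cutoff at scale $x$ that is supported in $[cx,3x]$ and equals one near $[\Lambda_{t/2},2x]$. After this change, $|F^{(j)}|\le C_jx^{-(j-1)m}$ on $\mathbb R$ for all $j\ge1$.

**Step 2: an approximate solution of the Neumann problem.** Let $\mathcal L=\partial_\tau-\frac12\partial_z^2$, and put
$$
U_0(\tau,z)=F(z)+\tfrac\tau2F''(z)+\tfrac{\tau^2}8F^{(4)}(z).
$$
For $\tau\le t$,
$$
\mathcal LU_0=-\tfrac{\tau^2}{16}F^{(6)}=O(x^{7m}). \tag{9}
$$

For $\tau\in[t/2,t]$ and $y=z-\Lambda_\tau\ge0$, define the boundary layer
$$
U_1(\tau,z)=e^{-2Vy}P,\qquad P=a_1+a_2+a_3y+a_4y^2 .
$$
Its coefficients are the following functions, evaluated at $\Lambda_\tau$:
$$
V=\frac1{s'},\quad a_1=\frac{s'F'}2,\quad
a_3=-s''F'-\frac{s'F''}2,\quad a_4=-\frac{s''F'}{2s'},\quad
a_2=\frac{s'}2\Big(a_3+\frac{sF'''}2\Big).
$$
Substitution gives
$$
(U_0+U_1)(t,x)=\big(F+\mathcal D_1(s,F)+\mathcal D_2(s,F)\big)(x), \tag{10}
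$$
and, on the boundary $y=0$,
$$
\partial_z(U_0+U_1)=\tfrac18s^2F^{(5)}=O(x^{8m}). \tag{11}
$$

Let a dot denote the $\tau$-derivative at fixed $y$. Since $\dot\Lambda=V$,
$$
\mathcal LU_1=e^{-2Vy}\big(\dot P-2\dot VyP+VP_y-\tfrac12P_{yy}\big).
$$
The coefficients satisfy $\dot a_1+Va_3-a_4=0$ and $Va_4=\dot Va_1$. Hence
$$
\mathcal LU_1=e^{-2Vy}\big(\dot a_2+\dot a_3y+\dot a_4y^2-2\dot Vy(a_2+a_3y+a_4y^2)\big).
$$
The hypotheses give
$$
V\asymp\varepsilon^{-1},\qquad a_2=O(\varepsilon^2x^{-2m}),\qquad
a_3=O(\varepsilon x^{-m}),\qquad a_4=O(x^{-m}),
$$
and a dot multiplies each of these bounds by at most $Cx^{-m}/\varepsilon$. Therefore
$$
|\mathcal LU_1|\le C\varepsilon x^{-3m}e^{-cy/\varepsilon}. \tag{12}
$$

**Step 3: Itô's formula.** For smooth $U$,
$$
dU(t-r,Z_r)=-\mathcal LU\,dr+\partial_zU\,d\beta_r+\partial_zU\,d\kappa_r .
$$
Apply this to $U_0+U_1$ on $[0,t/2]$ and to $U_0$ on $[t/2,t]$. The stochastic integrands are bounded. By Step 1, the terms $\mathbb EU_1(t/2,Z_{t/2})$ and $\mathbb E\int_{t/2}^t\partial_zU_0\,d\kappa$ are negligible. Since $U_0(0,\cdot)=F$, the estimates (8), (9), (11) and (12) give
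$$
\big|\mathbb EF(Z_t)-(U_0+U_1)(t,x)\big|
\le C\big(t\,x^{7m}+\varepsilon\,x^{8m}+\varepsilon^3x^{-3m}\big)=O(x^{12m}).
$$
Together with (10), this proves the lemma. ∎

## References

[1] T. Blore and B. Hambly. Quantitative stability of physical solutions to the supercooled Stefan problem with blow-ups. arXiv:2612.35416.

[2] C. Cuchiero, S. Rigger, and S. Svaluto-Ferro. Propagation of minimality in the supercooled Stefan problem. *Ann. Appl. Probab.* 33, 2023.

[3] F. Delarue, S. Nadtochiy, and M. Shkolnikov. Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness. *Probab. Math. Phys.* 3, 2022.

[4] Z. Feinstein and A. Søjmark. Contagious McKean–Vlasov systems with heterogeneous impact and exposure. *Finance Stoch.* 27, 2023.

[5] B. Hambly and P. Jettkant. Control of McKean–Vlasov SDEs with contagion through killing at a state-dependent intensity. arXiv:2310.15854.

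[6] B. Hambly, S. Ledger, and A. Søjmark. A McKean–Vlasov equation with positive feedback and blow-ups. *Ann. Appl. Probab.* 29, 2019.

[7] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[8] I. C. Kim and Y.-H. Kim. The Stefan problem and free targets of optimal Brownian martingale transport. *Ann. Appl. Probab.* 34, 2024.

[9] J. Kurzweil and J. Jarník. Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.* 38, 1987.

[10] S. Ledger and A. Søjmark. Uniqueness for contagious McKean–Vlasov systems in the weak feedback regime. *Bull. Lond. Math. Soc.* 52, 2020.

[11] H. R. Lerche. *Boundary Crossing of Brownian Motion*. Springer, 1986.

[12] R. M. Loynes. Stopping times on Brownian motion: some properties of Root's construction. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 16, 1970.

[13] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

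[14] S. Munoz. Free boundary regularity and well-posedness of physical solutions to the supercooled Stefan problem. arXiv:2506.18741.

[15] S. Nadtochiy and M. Shkolnikov. Mean field systems on networks, with singular interaction through hitting times. *Ann. Probab.* 48, 2020.

[16] D. H. Root. The existence of certain stopping times on Brownian motion. *Ann. Math. Statist.* 40, 1969.

[17] A. Zhang and Y. Wang. Controlled McKean–Vlasov contagion with state-dependent killing. arXiv:2605.24833.
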